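\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usetikzlibrary{arrows,shapes}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\even}{\Diamond}
\newcommand{\odd}{\square}
\newcommand{\Attr}{\mathit{Attr}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ziel}{\textsc{Zielonka}}
\newcommand{\zscc}{\textsc{Zielonka\_SCC}}

\title{Zielonka's Recursive Algorithm:\\ one short proof for two exponential lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gazda and Willemse stated two lower bounds of $\Omega(2^{n/3})$ for Zielonka's recursive algorithm on parity games with $n$ vertices. One is for the plain algorithm on dull and solitaire games. The other is for general games, when every call first decomposes its argument into strongly connected components. We derive both bounds, for these algorithms without further heuristics, from one construction and one short lemma. For the plain algorithm the same argument gives $\Omega(2^{2n/5})$. The construction also repairs the second bound, which the family originally proposed for it does not attain. In addition, we give condensed proofs of their polynomial upper bounds for special games.
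\end{abstract}

\section{Introduction}

In a parity game, two players push a token forever through a finite graph whose vertices carry priorities, and the highest priority that recurs decides the winner~\cite{EJ91}. The classical way to solve such games is the recursive algorithm of Zielonka~\cite{Zie98}, which goes back to McNaughton~\cite{McN93}. It performs well in practice~\cite{FL09} and has quasi-polynomial variants~\cite{LPSW22}, but Friedmann~\cite{Fri11} showed that it can take $\Omega(1.6^{n/5})$ steps. Throughout, $n$, $m$ and $d$ count vertices, edges and distinct priorities.

Gazda and Willemse~\cite{GW13} studied the algorithm on weak, dull and solitaire games, all of which are easy to solve by other means. They also studied an optimised version, which decomposes the game into strongly connected components (SCCs) in every call. Our main subject is their lower bound of $\Omega(2^{n/3})$, whose two parts we prove together:
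\begin{itemize}
\item the plain algorithm makes $\Omega(2^{n/3})$ calls on a family of games that are both dull and solitaire, and $\Omega(2^{2n/5})$ calls on a variant of that family (Theorem~\ref{thm:dull});
\item the optimised algorithm makes $\Omega(2^{n/3})$ calls on the games, no longer special, that result from adding some edges to the first family (Theorem~\ref{thm:scc}).
\end{itemize}
Both statements concern the algorithms of~\cite{GW13}, without further heuristics.

In~\cite{GW13} the two parts use different families. On the first family, the recursion reaches smaller members with leftover vertices attached, so the count depends on these vertices not helping the algorithm. The second family is treated by analogy with the first. For the optimised algorithm the analogy fails: the count obeys a Fibonacci recurrence and falls short of the stated bound (Proposition~\ref{prop:M}). What we prove is therefore the worst-case bound of~\cite[Theorem~6]{GW13}, with a different family as witness.

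In our games, every call that we count receives a \emph{prefix}: the vertices up to some priority. Solving the game with $k$ blocks of six vertices leads to four calls on exactly the game with $k-1$ blocks, with nothing left over. With the added edges all prefixes are strongly connected, so the optimised algorithm needs no analysis of its own.

The basic device is due to Gazda and Willemse: an odd cycle whose exit has a higher odd priority, and is therefore deleted first. They also suggest lengthening self-loops, and adding edges from the sink, to defeat preprocessing. Benerecetti, Dell'Erba and Mogavero~\cite{BDM17} extend a core family so that its subgames stay strongly connected. Their games also resist memoisation, and those of van Dijk~\cite{vD19} defeat several other algorithms, but both require a longer analysis. Our own ingredients are to give each block its own interval of priorities, and to let one odd cycle trigger three second calls. Our comparison is with the text of~\cite{GW13}; we have not checked the later treatment in Gazda's thesis~\cite{Gaz16}.

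We also reprove the two upper bounds of~\cite{GW13}. These are $\mc{O}(d\cdot(n+m))$ for a suitable implementation of the plain algorithm on weak games, and $\mc{O}(n\cdot(n+m))$ for the optimised algorithm on dull and nested solitaire games. There we keep the original ideas and only shorten the arguments.

\paragraph{Outline.} Sections~\ref{sec:games} and~\ref{sec:alg} fix notation. Section~\ref{sec:special} treats the plain algorithm, and Sections~\ref{sec:poly} and~\ref{sec:exp} the optimised one. The proof of the exponential bounds consists of Section~\ref{sec:dull} and Theorem~\ref{thm:scc}, and does not use the upper bounds.

\section{Parity Games}\label{sec:games}

A \emph{parity game} $G$ is a finite directed graph in which every vertex has a successor, a priority in $\mathbb{N}$, and an owner, $\even$ (even) or $\odd$ (odd). The owner of the current vertex chooses the next edge. Player $\even$ wins an infinite play if the highest priority seen infinitely often is even, and $\odd$ wins otherwise. The opponent of player $p$ is $\bar p$.

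From each vertex exactly one player has a winning strategy~\cite{EJ91}. This splits the vertices into \emph{winning regions} $W_\even(G)$ and $W_\odd(G)$. A game won everywhere by the same player is a \emph{paradise}; each winning region induces one. We identify a set of vertices with the subgame it induces, and write $G\setminus X$ for the result of deleting $X$.

\paragraph{Special games.} We use the classes of~\cite{BG04,GW13}. A game is \emph{weak} if no edge leads to a higher priority. It is \emph{dull} if no simple cycle with even highest priority meets a simple cycle with odd highest priority. It is \emph{solitaire} if one player owns all vertices with more than one successor, and \emph{nested solitaire} if this holds within each SCC.

\section{Zielonka's Recursive Algorithm}\label{sec:alg}

The \emph{attractor} $\Attr_p(X)$ is the set of vertices from which $p$ can force a visit to $X$. It is obtained from $X$ by repeatedly adding vertices of $p$ with some successor in the set, and vertices of $\bar p$ with all successors in the set. Deleting an attractor leaves a parity game.

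The procedure $\ziel(G)$ returns at once if $G$ is empty. Otherwise it does the following.
\begin{enumerate}
\item Let $U$ be the set of vertices of highest priority, and $p$ the player of that parity.
\item Put $A=\Attr_p(U)$. The \emph{first call} solves $G\setminus A$, giving regions $W'_\even$ and $W'_\odd$.
\item If $W'_{\bar p}=\emptyset$, report that $p$ wins everywhere.
\item Otherwise put $B=\Attr_{\bar p}(W'_{\bar p})$, computed in $G$. The \emph{second call} solves $G\setminus B$. Return its regions, with $B$ added to that of $\bar p$.
\end{enumerate}
We use the fact that the procedure returns the winning regions of its argument~\cite{Zie98}.

\section{Solving Special Games}\label{sec:special}

\subsection{Weak Games}

Gazda and Willemse observed that in a weak game the second call receives a paradise. Identifying this paradise exactly removes the need for a separate lemma about paradises.

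\begin{lemma}\label{lem:weak}
In a call on a weak game $G$, we have $A=U$ and $W'_q=W_q(G)\setminus U$ for both players $q$. The second call, if made, receives $W_p(G)$.
\end{lemma}
\begin{proof}
No edge enters $U$ from outside, which gives the first sentence. A play that stays in $U$ is won by $p$. So $\bar p$ wins from a vertex exactly when he can force a visit to $W'_{\bar p}$, that is, $B=W_{\bar p}(G)$.
\end{proof}

As in~\cite{GW13}, the time bound refers to an implementation in which a call inspects only $U$ and the edges starting there. We include such an implementation in the proof.

\begin{theorem}\label{thm:weak}
With subgames stored as shared lists sorted by priority, \ziel{} solves weak games in time $\mc{O}(d\cdot(n+m))$. The bound is attained on a family with $n=m=d$.
\end{theorem}
\begin{proof}
Split the non-empty calls into maximal \emph{chains} of successive first calls. By Lemma~\ref{lem:weak}, every chain started by a second call consists of paradises. A paradise starts no further chain, since $W'_{\bar p}\ne\emptyset$ then implies $W_p(G)=\emptyset$. So there is a main chain of $d$ calls, and there are at most $d$ side chains. The sets $U$ along a chain are disjoint. It thus suffices that each call takes time linear in $|U|$ and the number of input edges starting in $U$.

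Sort the vertices once by decreasing priority, in time $\mc{O}(dn)$. By Lemma~\ref{lem:weak}, each list that a call passes on or returns is either a tail of its argument, or a part of $U$ prepended to $W'_\even$ or $W'_\odd$. To find $B\cap U$, run the linear-time attractor computation on the edges starting in $U$. This needs to know whether the target of an edge is in the current game and, if it is outside $U$, who wins it. So let each call of the main chain record the winners of $U$ before its second call. Both tests then take constant time, because every argument consists of all vertices up to some priority or, in a side chain, of those among them with a given recorded winner.

For tightness, take $d$ isolated self-loops with priorities $1,\dots,d$. The call on the first $i\ge2$ loops starts a side chain of length $\lceil i/2\rceil$, giving $\Omega(d^2)$ calls in total.
\end{proof}

\subsection{Dull and Solitaire Games}\label{sec:dull}

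Table~\ref{tab:family} defines two games on the same $6k+1$ vertices: a vertex $z$ and $k$ \emph{blocks} $\{u_j,w_j,a_j,b_j,c_j,t_j\}$. The game $\mc{D}^k$ has only the ordinary edges. The game $\mc{S}^k$, used in Section~\ref{sec:exp}, has the extra edges too. Figure~\ref{fig:block} shows one block. We treat both families at once, and write $\mc{F}$ for either of them.

\begin{table}[ht]
\centering\small
\caption{The games $\mc{D}^k$ and $\mc{S}^k$; $1\le j\le k$.}\label{tab:family}
\smallskip
\begin{tabular}{c|c|c|c|c}
Vertex & Player & Priority & Successors & Extra successors in $\mc{S}^k$\\
\hline
$t_j$ & $\even$ & $8j+7$ & $z$ & \\
$a_j,\ b_j,\ c_j$ & $\even$ & $8j+2,\ 8j+4,\ 8j+6$ & $u_j$ & \\
$u_j$ & $\even$ & $8j+1$ & $w_j,\ t_j$ & \\
$w_j$ & $\odd$ & $8j+1$ & $u_j$ & $a_j,\ b_j,\ c_j,\ z$\\
$z$ & $\even$ & $0$ & $z$ & $u_1,\dots,u_k$
\end{tabular}
\end{table}

\begin{figure}[ht]
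\centering
\begin{tikzpicture}[>=stealth',
 ev/.style={draw,diamond,inner sep=1pt,minimum size=22pt,font=\scriptsize},
 od/.style={draw,rectangle,inner sep=1pt,minimum size=16pt,font=\scriptsize}]
\node[ev,label=below:$z$] (z) at (0,0) {0};
\node[ev,label=above:$t_1$] (t) at (1.2,1.6) {15};
\node[ev,label=above:$u_1$] (u) at (3.2,1) {9};
\node[od,label=below:$w_1$] (w) at (3.2,-1) {9};
\node[ev,label=right:$a_1$] (a) at (4.8,0) {10};
\node[ev,label=right:$b_1$] (b) at (6.6,0) {12};
\node[ev,label=right:$c_1$] (c) at (8.4,0) {14};
\path[->] (z) edge[loop left] (z) (t) edge (z) (u) edge (t)
 (u) edge[bend left=15] (w) (w) edge[bend left=15] (u)
 (a) edge (u) (b) edge[bend right=14] (u) (c) edge[bend right=24] (u);
\path[->,dashed] (z) edge (u) (w) edge (z)
 (w) edge (a) (w) edge[bend right=14] (b) (w) edge[bend right=24] (c);
\end{tikzpicture}
\caption{The games $\mc{D}^1$ (solid edges) and $\mc{S}^1$ (all edges).}\label{fig:block}
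\end{figure}

A \emph{prefix} of $\mc{F}^k$ is the subgame of all vertices up to some priority. It consists of $z$, some complete blocks, and at most one \emph{incomplete} block, which contains $u_j$ and $w_j$ but not $t_j$.

\begin{lemma}\label{lem:prefix}
On a prefix other than $\{z\}$, the first call of \ziel{} receives the next smaller prefix. If the vertex of highest priority is $a_j$, $b_j$ or $c_j$, then a second call is made, and it receives $\mc{F}^{j-1}$.
\end{lemma}
\begin{proof}
At most one vertex outside $U$ has an edge into $U$. It belongs to $\bar p$ and has a successor outside $U$:
\[
\begin{array}{c|c|c|c}
U & p & \text{possible predecessor} & \text{its successor outside } U\\
\hline
\{t_j\} & \odd & u_j & w_j\\
\{a_j\},\ \{b_j\} \text{ or } \{c_j\} & \even & w_j & u_j\\
\{u_j,w_j\} & \odd & z & z
\end{array}
\]
Hence $A=U$, which is the first claim.

In any prefix, $\odd$ wins exactly the incomplete block, if there is one. Indeed, in that block he plays $w_j\to u_j$, which traps the token on the odd cycle $u_jw_j$. Elsewhere $\even$ plays $u_i\to t_i$ and $z\to z$, so that every play ends in the loop at $z$.

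Now let $U$ be $\{a_j\}$, $\{b_j\}$ or $\{c_j\}$. Then $\bar p=\odd$, and $W'_\odd$ is the part of block $j$ below $U$. It contains $u_j$, so a second call is made. The attractor $B$ also contains the vertex in $U$, whose only successor is $u_j$. It contains nothing more: the block can be entered only from $z$, where $\even$ can stay. Deleting $B$ thus leaves $\mc{F}^{j-1}$.
\end{proof}

\begin{proposition}\label{prop:count}
Solving $\mc{F}^k$ takes at least $4^k$ calls to \ziel.
\end{proposition}
\begin{proof}
This is clear for $k=0$. For $k\ge1$, Lemma~\ref{lem:prefix} gives the following sequence of first calls, where each arrow shows the deleted vertices:
\[
\mc{F}^k\xrightarrow{\ t_k\ }\bullet\xrightarrow{\ c_k\ }\bullet\xrightarrow{\ b_k\ }\bullet\xrightarrow{\ a_k\ }\circ\xrightarrow{\ u_k,\,w_k\ }\mc{F}^{k-1}.
\]
By the same lemma, each of the three calls marked $\bullet$ makes a second call on $\mc{F}^{k-1}$. So $\mc{F}^{k-1}$ is solved four separate times, and the claim follows by induction.
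\end{proof}

\begin{theorem}\label{thm:dull}
In the worst case, \ziel{} makes $\Omega(2^{n/3})$ calls, and even $\Omega(2^{2n/5})$ calls, on games that are both dull and solitaire (hence also nested solitaire).
\end{theorem}
\begin{proof}
In $\mc{D}^k$ only $\even$ has choices. Its simple cycles are the loop at $z$ and the cycles $u_jw_j$, and these are pairwise disjoint. So $\mc{D}^k$ is dull and solitaire, and it takes at least $4^k=2^{(n-1)/3}$ calls.

For the stronger bound, merge each $w_j$ of $\mc{D}^k$ into $u_j$, which stays with $\even$ and gains a self-loop. The game is still dull and solitaire. The proofs of Lemma~\ref{lem:prefix} and Proposition~\ref{prop:count} apply with this loop in place of the cycle $u_jw_j$. Now $n=5k+1$, so $4^k=2^{2(n-1)/5}$.
\end{proof}

\section{Solving Special Games with SCC Decomposition}\label{sec:poly}

The optimised procedure \zscc{}~\cite{FL09,GW13} repeats the following \emph{iteration} until its game is empty. It picks a final SCC of the remaining game, that is, one that no edge leaves. It solves this component by steps 1--4 of Section~\ref{sec:alg}, with both recursive calls going to \zscc. It then awards each player the attractor of the region found for that player, and deletes these attractors.

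Since no play leaves a final SCC, this procedure also returns the winning regions. The next proof follows~\cite{GW13}, with a direct count in place of a recurrence.

\begin{theorem}\label{thm:poly}
\zscc{} takes time $\mc{O}(n\cdot(n+m))$ on dull games and on nested solitaire games.
\end{theorem}
\begin{proof}
Both classes are closed under subgames. In a dull SCC, any two simple cycles are linked by a sequence of overlapping ones, so all have the parity of $p$, and $W'_{\bar p}=\emptyset$. In a solitaire SCC, the player with choices attracts every vertex to any non-empty set, so if $B$ is computed at all, it is the whole component. Hence no second call has a non-empty argument, and the set $U$ of one iteration occurs in no later one. There are therefore at most $n$ iterations in the entire run, each costing $\mc{O}(n+m)$.
\end{proof}

\section{The Exponential Bound for the Optimised Algorithm}\label{sec:exp}

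By Theorem~\ref{thm:poly}, the games $\mc{D}^k$ are easy for \zscc. The extra edges of $\mc{S}^k$ leave it nothing to decompose.

\begin{theorem}\label{thm:scc}
Both \ziel{} and \zscc{} make at least $4^k=2^{(n-1)/3}$ calls on $\mc{S}^k$, a game with $n=6k+1$ vertices and $12k+1$ edges.
\end{theorem}
\begin{proof}
Every prefix of $\mc{S}^k$ is strongly connected. Each of its blocks is joined to $z$ by the cycle $z\to u_j\to w_j\to z$, and each remaining vertex lies on a path $u_j\to t_j\to z$ or $w_j\to x\to u_j$ with $x\in\{a_j,b_j,c_j\}$. On a strongly connected game, \zscc{} performs a single iteration, and passes the same arguments to its recursive calls as \ziel{} does. So Lemma~\ref{lem:prefix}, and with it Proposition~\ref{prop:count}, holds for both procedures.
\end{proof}

This completes the proof of the lower bounds. The rest of this section only explains why we could not keep the family $\mc{M}$ of~\cite[Theorem~6]{GW13}.

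The game $\mc{M}^k$ has vertices $v_i,u_i,w_i$ for $1\le i\le k$. Vertex $v_i$ has priority $i+1$, while $u_i$ and $w_i$ have priority $i\bmod 2$. The player $p_i$ of parity $i+1$ owns $v_i$ and $u_i$, and $\bar p_i$ owns $w_i$. The edges are $v_i\to u_i\leftrightarrow w_i$ and, for $i<k$, also $v_i\to v_{i+1}$, $u_i\to v_{i+1}$ and $w_{i+1}\to w_i$.

\begin{proposition}\label{prop:M}
\zscc{} solves $\mc{M}^k$ in time $\mc{O}(k\varphi^k)$, where $\varphi=(1+\sqrt5)/2$. As $n=3k$, this is $o(2^{n/3})$.
\end{proposition}
\begin{proof}
No edge enters $v_1$, and $N^k=\mc{M}^k\setminus\{v_1\}$ is the only final SCC. Player $\bar p_k$ wins all of $N^k$ by moving from $w_i$ to $u_i$ when $k-i$ is even, and from $v_i$ and $u_i$ to $v_{i+1}$ when $k-i$ is odd. After the first move the index then never decreases, so the play ends on a cycle $u_iw_i$ with $k-i$ even.

Let $I_k$ count all iterations spent on $N^k$, and let $k\ge3$. The predecessors of $v_k$ belong to $\bar p_k$ and have other successors, so $A=\{v_k\}$. The first call handles the component $N^{k-1}$, won by $p_k$. It then spends one iteration on $\{u_k,w_k\}$, won by $\bar p_k$. Hence $B=\{u_k,w_k,v_k,u_{k-1},v_{k-1}\}$: the other vertices with an edge into this set are among $w_{k-1},u_{k-2},v_{k-2}$, which belong to $p_k$ and have successors outside it. The second call handles the component $N^{k-2}$, after which the remaining vertex $w_{k-1}$ is attracted. So $I_k=I_{k-1}+I_{k-2}+2$, which gives $\mc{O}(\varphi^k)$ iterations of cost $\mc{O}(k)$ each.
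\end{proof}

\section{Conclusions}

Both exponential bounds follow from Lemma~\ref{lem:prefix}: a first call deletes the highest priority, and a second call at $a_j$, $b_j$ or $c_j$ deletes the incomplete block. A block with $r$ vertices of even priority would have size $r+3$ and multiply the count by $r+1$. The growth rate $(r+1)^{1/(r+3)}$ is largest at $r=3$, where it equals $2^{1/3}$.

We do not claim that these games resist other heuristics. Priority compression would merge the priorities of $a_j$, $b_j$ and $c_j$, and memoisation would remove the repeated calls altogether. For games that resist memoisation we refer to~\cite{BDM17}.

\end{document}
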